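# Identifying Deviators: From Perfect to Noisy Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of players is told to follow randomized strategies under which a given failure has probability below $\varepsilon$. Some of them deviate, the failure occurs, and an observer must name one of those responsible. Alon, Gunby, He, Shmaya and Solan proved nonconstructively that a *single* deviator among $n$ *perfectly observed* players can be named with error $2\sqrt{(n-1)\varepsilon}$. We solve the problem for coalitions and for noisy observations. Under perfect monitoring, one explicit rule names a member of any coalition of size $k$ with error $O(\varepsilon^{1/(k+1)})$, for all $k$ at once and independently of $n$. This is optimal up to an absolute constant when $n\ge 2k$. Under noisy public monitoring with full support, the minimax error is $\varepsilon^{\gamma+o(1)}$, where $\gamma$ is a single-period quantity that we call the *relative gap*. For finite games, this gives a necessary and sufficient condition for identification. Our approach adapts the reduction to pairwise tests of Wu, Grama and Szpankowski to hypotheses whose Hellinger gap is zero.

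**Keywords:** Deviator identification, coalitions, imperfect monitoring, pairwise testing, supermartingales

## 1 Introduction

Cooperation in a long interaction is usually sustained by the threat of punishing whoever breaks the agreement. When the agreement prescribes *random* actions, no single action need prove a breach. An observer may be nearly certain that someone has cheated and still not know whom to punish. This paper asks when evidence that *someone* deviated can be turned into evidence against a *particular* player. Our starting point is the following result.

**Example 1.** Two players take turns moving a token on $\mathbb Z$, and each step is supposed to be a fair $\pm1$. If the token never visits the origin, someone has almost surely cheated. Alon et al. (2024) showed that a lone cheater can be identified from the path. They also proved a general theorem. Suppose $n$ players with finite action sets are prescribed arbitrary strategies, all actions are observed, and a Borel set $B$ of plays has probability less than $\varepsilon$. Then there is a map $\Phi:B\to[n]$ such that, whichever single player $i$ deviates and however it does so,
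$$
\Pr[\text{the play lies in }B\text{ and }\Phi\ne i]\le 2\sqrt{(n-1)\varepsilon}. \tag{1}
$$

The bound (1) assumes nothing about the structure of $B$, but it leaves four questions. (i) Must the error grow with the number of players? (ii) The proof uses a minimax theorem on the space of all strategies; is there an explicit rule that works in general? (iii) What can be guaranteed when several players deviate together? (iv) What happens when the observer sees only a noisy signal of the actions? To our knowledge, none of these has been answered. We answer all four.

We describe noise in the way that Wu, Grama and Szpankowski (2023) describe noisy labels. Each period has a *feature* $x$, such as the mixed actions currently prescribed. If everyone complies, the signal has law $p^x$. A coalition $S$ can replace this law by any member of a convex set $\mathcal Q_S^x$, and it can choose anew after every history. The possible coalitions are then the hypotheses of a testing problem.

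The guarantees of Wu et al. require a positive Hellinger distance between the sets of competing hypotheses. Here that distance is always zero: a coalition is free to comply, so every $\mathcal Q_S^x$ contains $p^x$. We use instead the fact that a coalition which causes an unlikely failure must move the signals away from $p^x$. What matters is how quickly the sets separate as they leave this common point.

### 1.1 Results and Techniques

The *error* of a blame rule is the probability that the failure occurs and an innocent player is named. Our first result answers (i), (ii) and (iii).

**Theorem 1 (Informal).** *Under perfect monitoring, there is an explicit deterministic rule whose error is at most $(k+1)\varepsilon^{1/(k+1)}$ against every coalition of at most $k$ players. A randomized version has error at most $18\,\varepsilon^{1/(k+1)}$. Neither rule depends on $k$, and the coalition may be recruited during play. If $n\ge 2k$, no rule can guarantee error below $\frac18\varepsilon^{1/(k+1)}$.*

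For a single deviator, this replaces (1) by $2\sqrt\varepsilon$ for every $n$. For coalitions, it shows that $\log(1/\varepsilon)$ must be of order $k$ to obtain a small constant error, and that this suffices however many players there are. The formal statement is Theorem 9.

For noisy monitoring, call a family $\mathcal F$ of coalitions *conflicting* if no player belongs to all of them. Let $D(r\|\mathcal Q)=\min_{q\in\mathcal Q}D(r\|q)$, where $D$ is the Kullback–Leibler divergence. The *relative gap* is
$$
\gamma=\min_{\mathcal F\text{ conflicting}}\ \max_{\lambda\in\Delta(\mathcal F)}\ \inf_{x,\ r\ne p^x}\ \frac{\sum_{S\in\mathcal F}\lambda_S\,D(r\|\mathcal Q_S^x)}{D(r\|p^x)},
$$
where $\Delta(\cdot)$ denotes the probability simplex. When only one player deviates, the minimum can be taken over pairs of players.

**Theorem 2 (Informal).** *Under any public monitoring structure with full support, the minimax error over all failures of probability below $\varepsilon$ is $\varepsilon^{\gamma+o(1)}$ as $\varepsilon\to0$. For a single deviator, it is at most $(n-1)\varepsilon^\gamma$.*

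**Theorem 3 (Informal).** *Suppose also that there are finitely many actions and features. The minimax error tends to zero with $\varepsilon$ if and only if the sets $\mathcal Q_S^x$ of each conflicting family have only $p^x$ in common, for every $x$. Otherwise, there is a failure of probability zero on which every rule has positive constant error.*

The formal statements are Theorem 15 and Corollary 16. Noise changes the answer in two ways. The exponent for a single deviator can be arbitrarily close to zero (Example 3), and the dependence on $n$ can no longer be removed (Proposition 17).

Both upper bounds follow the conditional probability of failure, which has to rise from $\varepsilon$ to $1$. Under perfect monitoring, we charge each multiplicative increment to the player who made the move. A potential function then controls all innocent players together, with no union bound. Under noisy monitoring, an increment has no visible author. Our main lemma splits its $\gamma$-th power into one piece of evidence against each coalition in a conflicting family. This gives a test within each family, and the elimination scheme of Wu et al. combines the tests.

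### 1.2 Related Work

The closest work is Alon et al. (2024), who proved (1) and constructed rules for two particular failures. Flesch and Solan use that theorem in repeated games with tail-measurable payoffs, a class studied by Ashkenazi-Golan et al. (2022). Conditions for distinguishing the deviations of two players appear in the folk theorems of Fudenberg, Levine and Maskin (1994) and Kandori and Matsushima (1998). For single deviators, the condition in Theorem 3 is essentially the convex-hull condition of the latter. Those papers concern discounted stage payoffs, whereas our failures are arbitrary Borel sets.

Naming one member of a coalition is also the aim of fingerprinting codes (Boneh and Shaw, 1998; Tardos, 2008). Fraud detection in Byzantine agreement has a similar purpose (King and Saia, 2016; Huang, Pettie and Zhu, 2024). In those works the protocol is designed together with the test. Here the protocol is given.

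From Wu et al. (2023) we take the kernel model, the construction of a sequential test from a one-step inequality, and the rule that discards a hypothesis as soon as it loses one comparison. Testing against adaptively chosen members of convex sets was also studied by Brandão et al. (2020).

Several smaller ingredients are known. Certifying an unlikely event by a martingale is due to Ville (1939), and the score in Algorithm 1 is the CUSUM statistic of Page (1954). Separating the contributions of different movers is familiar in on-line randomness (Chernov et al., 2008) and in collective coin flipping (Goldreich, Goldwasser and Linial, 1998; Haitner and Karidi-Heller, 2020). Lemma 13 uses the reverse information projection (Li, 1999; Grünwald, de Heide and Koolen, 2024), and it resembles the factorizations of Carbery, Hänninen and Valdimarsson (2023). The relative gap has the form of an entropic Brascamp–Lieb constant (Carlen and Cordero-Erausquin, 2009).

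## 2 Problem Formulation and Preliminaries

There are $n\ge2$ players and periods $t=1,2,\ldots$. Logarithms are natural, and $z_+=\max\{z,0\}$.

**Perfect monitoring.** Each player has a finite action set and a prescribed strategy, which maps the past actions of all players to a distribution on its own actions. Each period proceeds as follows.

1. An adversary, who knows the past and has private randomness, may recruit further players. It recruits at most $k$ players in total, where $k\ge1$.
2. The adversary selects the actions of all recruited players.
3. Simultaneously, every other player draws its action as prescribed, using fresh independent randomness.
4. All actions are announced.

A *play* is the resulting infinite sequence of action profiles. A player is *innocent* if it is never recruited.

**Noisy monitoring.** Let $\mathcal Y$ be a finite set of at least two signals and $\mathcal X$ a set of features. Let $\mathcal S$ be a family of nonempty subsets of $[n]$, the possible coalitions. We assume that no player belongs to all of them, since otherwise that player can always be blamed.

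**Definition 4.** A *monitoring kernel* $\mathcal K$ assigns to each $x\in\mathcal X$ a distribution $p^x\in\Delta(\mathcal Y)$ of full support. To each $x\in\mathcal X$ and $S\in\mathcal S$, it assigns a compact convex set $\mathcal Q_S^x\subset\Delta(\mathcal Y)$ containing $p^x$.

A play is now a sequence of signals. The prescription is a map $\psi$ that sets $x_t=\psi(y_1,\ldots,y_{t-1})$. Under compliance, $y_t$ has conditional law $p^{x_t}$. A law on plays is *$S$-admissible* if the conditional law of $y_t$ given the past signals always lies in $\mathcal Q_S^{x_t}$. When $S$ deviates, it may select any $S$-admissible law, and the players outside $S$ are innocent.

The main instance is a repeated game with finite action sets, in which an action profile $a$ produces a public signal with law $\pi(\cdot\mid a)$. A feature $x$ is a profile of mixed actions, and
$$
p^x=\pi(\cdot\mid x),\qquad \mathcal Q_S^x=\operatorname{conv}\{\pi(\cdot\mid a_S,x_{-S}):a_S\text{ is an action profile of }S\}. \tag{2}
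$$
By convexity, every strategy of $S$ induces an $S$-admissible law, even if it uses private randomness or its members' past actions.

**Definition 5.** In either model, a *goal* consists of a prescription and a Borel set $B$ of plays, the *failure*. We write $P$ for the law of the play under compliance. A *blame rule* measurably assigns to each play in $B$ a player, possibly at random. Its *error* is the supremum, over the permitted deviations, of
$$
\Pr[\text{the play lies in }B\text{ and the named player is innocent}].
$$
The *minimax error* is the supremum, over goals with $P(B)<\varepsilon$, of the infimum of the error over blame rules. We denote it by $R_{n,k}(\varepsilon)$ under perfect monitoring, where the supremum also ranges over action sets, and by $R_{\mathcal K}(\varepsilon)$ under a kernel $\mathcal K$. Throughout, $0<\varepsilon<1$.

**Definition 6.** A nonempty family $\mathcal F\subset\mathcal S$ is *conflicting* if $\bigcap_{S\in\mathcal F}S=\emptyset$. Its *relative gap* is
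$$
\gamma(\mathcal F)=\max_{\lambda\in\Delta(\mathcal F)}\ \inf_{x\in\mathcal X,\ r\in\Delta(\mathcal Y)\setminus\{p^x\}}\frac{\sum_{S\in\mathcal F}\lambda_SD(r\|\mathcal Q_S^x)}{D(r\|p^x)}.
$$
We let $\gamma(\mathcal K)$ be the minimum of $\gamma(\mathcal F)$ over conflicting families.

Since $p^x\in\mathcal Q_S^x$, all the divergences are finite and $0\le\gamma(\mathcal F)\le1$. The maximum is attained because an infimum of linear functions is upper semicontinuous.

**Certificates.** Under perfect monitoring, we list the moves of each period in the order of the players' indices, and a *history* is a finite prefix of this list. Under noisy monitoring, a history is a finite sequence of signals. The next two standard facts are proved in Appendix B.

**Lemma 7.** *If $P(B)<\varepsilon$, there is a strictly positive function $V$ on histories such that:*

1. *$V(\emptyset)=\varepsilon$;*
2. *at every history $h$, the mean of $V(hy)$ under the prescribed law of the next move or signal $y$ equals $V(h)$;*
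3. *every play in $B$ has a prefix $h$ with $V(h)\ge1$.*

If $B$ depends on finitely many periods, one can take for $V(h)$ the probability of $B$ under compliance from $h$ onward, plus the constant $\varepsilon-P(B)$. Writing $h_t$ for the history of length $t$, we set
$$
\rho_t=\frac{V(h_t)}{V(h_{t-1})},\qquad \tau=\inf\{t:V(h_t)\ge1\}.
$$
Thus $B\subset\{\tau<\infty\}$, and
$$
\prod_{t\le\tau}\rho_t\ge\frac1\varepsilon\qquad\text{whenever }\tau<\infty. \tag{3}
$$
Both of our algorithms name a player at time $\tau$. We bound their errors on the whole event $\{\tau<\infty\}$.

**Lemma 8.** *If a goal has deterministic blame rules $\Phi_1,\Phi_2,\ldots$ with summable errors, then it has a blame rule with error zero.*

## 3 The Perfect Monitoring Case

We first treat the case in which every factor $\rho_t$ has a known author. The rule keeps one score for each player.

> **Algorithm 1: Blame via scores**
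>
> **Input:** the function $V$ of Lemma 7.
>
> 1. Set $M_i=1$ for every player $i$.
> 2. For $t=1,\ldots,\tau$: if move $t$ belongs to player $i$, update $M_i\leftarrow\max\{1,\rho_tM_i\}$.
> 3. *Deterministic version:* name a player with the largest score.
> 4. *Randomized version:* name player $i$ with probability proportional to $(M_i-9)_+$. If all these weights vanish, name anyone.

**Theorem 9.** *Let $P(B)<\varepsilon$. For every $k\ge1$, against every adversary that recruits at most $k$ players:*

1. *the deterministic version of Algorithm 1 has error at most $(k+1)\varepsilon^{1/(k+1)}$;*
2. *the randomized version has error at most $18\,\varepsilon^{1/(k+1)}$.*

*Moreover, if $n\ge2k$, then*
$$
\tfrac18\,\varepsilon^{1/(k+1)}\le R_{n,k}(\varepsilon)\le18\,\varepsilon^{1/(k+1)}.
$$
*The lower bound holds already for one period and a coalition fixed in advance.*

### 3.1 Proof of Theorem 9

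A union bound over innocent players would introduce a factor depending on $n$. We avoid it by noting that an honest move which can raise a score also lowers, in expectation, a fractional power of the product of all honest factors. The potential below balances these two effects.

Put $\theta=1/(k+1)$, and for $m>0$ define
$$
\varphi(m)=\begin{cases}m^\theta,&m\le1,\\ 1-\theta+\theta m,&m\ge1,\end{cases}
\qquad u(m)=\frac{\varphi(m)}{m^\theta}-1.
$$
The function $\varphi$ continues $m^\theta$ by its tangent at $1$. Hence $\varphi$ is concave, $u\ge0$, and $u=0$ on $(0,1]$. We also have
$$
1+u(m)\ge\theta m^{1-\theta}\quad(m\ge1),\qquad\qquad u(m)\ge\frac\theta4\,m^{1-\theta}\quad(m\ge9). \tag{4}
$$
The first inequality is immediate. For the second, set $z=m^{1-\theta}\ge3$. The bound $m^{-\theta}\ge1-\theta\log m$ gives $u(m)\ge\theta(z-1-\log z)$, and $z-1-\log z\ge z/4$ for $z\ge3$.

Call a move *honest* if its author has not yet been recruited. Let $\Pi_t$ be the product of the factors $\rho_s$ over honest moves $s\le t$. Let $H_{i,t}$ be the score of player $i$ at time $t$, frozen from the moment that $i$ is recruited.

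**Lemma 10.** *Against every adversary, the process*
$$
W_t=\Pi_t^{\theta}\Big(1+\sum_{i=1}^nu(H_{i,t})\Big)
$$
*is a nonnegative supermartingale with $W_0=1$.*

**Proof.** We use the filtration generated by the listed moves and the adversary's private randomness. Recruitment for a period is decided before that period's moves. It is therefore known before move $t$ whether the move is honest, and an honest move has its prescribed conditional law. By Lemma 7, its factor $\rho_t$ has conditional mean $1$.

A move that is not honest leaves $W$ unchanged. Suppose move $t$ is an honest move of player $i$. Write $m=H_{i,t-1}$ and $A=\sum_{j\ne i}u(H_{j,t-1})\ge0$. Since $u(\max\{1,m\rho_t\})=u(m\rho_t)$, we have
$$
W_t=\Pi_{t-1}^\theta\,\rho_t^\theta\big(A+1+u(m\rho_t)\big)=\Pi_{t-1}^\theta\big(A\rho_t^\theta+m^{-\theta}\varphi(m\rho_t)\big).
$$
The right side is concave in $\rho_t$ and equals $W_{t-1}$ at $\rho_t=1$. Jensen's inequality finishes the proof. ∎

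**Proof of Theorem 9.** We work on $\{\tau<\infty\}$ and evaluate all quantities at time $\tau$. Let $S$ be the set of players recruited by then, so that $H_i=M_i$ for $i\notin S$. Define
$$
G=(\varepsilon\Pi)^{-1/k},\qquad\text{so that}\qquad G^{-(1-\theta)}=(\varepsilon\Pi)^\theta.
$$
A score is always at least $1$, and each update multiplies it by at least $\rho_t$. Hence, for $j\in S$, the score $M_j$ is at least the product of the factors of $j$'s moves after recruitment. By (3),
$$
\prod_{j\in S}M_j\ge\frac1{\varepsilon\Pi}=G^k. \tag{5}
$$

*The deterministic rule.* Suppose a player $i\notin S$ has the largest score. Since $M_i\ge1$ and $|S|\le k$, inequality (5) gives $M_i\ge G$. By (4),
$$
W_\tau\ge\Pi^\theta\,\theta\,G^{1-\theta}=\theta\varepsilon^{-\theta}.
$$
By Lemma 10 and Lemma 19 in Appendix A, this event has probability at most $\varepsilon^\theta/\theta=(k+1)\varepsilon^\theta$.

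*The randomized rule.* We claim that, given the history and $S$, the probability of naming a player outside $S$ is at most $18\,\varepsilon^\theta W_\tau$. The bound then follows from Lemmas 10 and 19.

If $G<18$, then $18\,\varepsilon^\theta W_\tau\ge18\,G^{-(1-\theta)}\ge1$, and the claim is trivial. Suppose $G\ge18$. Pad the list $(M_j)_{j\in S}$ with ones until it has length $k$. By (5) and the AM–GM inequality, the padded list has sum at least $kG$. Therefore
$$
\sum_{j\in S}(M_j-9)_+\ge k(G-9)\ge kG/2.
$$
A player $i\notin S$ is thus named only if $M_i>9$, and then with probability at most
$$
\min\Big\{1,\frac{2M_i}{kG}\Big\}\le\Big(\frac{2M_i}{kG}\Big)^{1-\theta}\le4\theta M_i^{1-\theta}(\varepsilon\Pi)^\theta\le16\,u(M_i)(\varepsilon\Pi)^\theta.
$$
The second step uses $k^{-(1-\theta)}/\theta=\theta^{-\theta}(1-\theta)^{-(1-\theta)}\le2$, and the third uses (4). Summing over $i\notin S$ proves the claim.

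*The lower bound.* Let $\alpha=\varepsilon^\theta/4$. In the first period, each of the first $2k$ players is told to show $1$ with probability $\alpha$ and $0$ otherwise. All other prescribed moves are deterministic. Let $B$ be the event that at least $k+1$ players show $1$ in the first period. Then
$$
P(B)\le\binom{2k}{k+1}\alpha^{k+1}<(4\alpha)^{k+1}=\varepsilon.
$$
Let the coalition be a uniformly random $k$-subset of $[2k]$ whose members all show $1$. The number $J$ of innocent players who show $1$ is $\mathrm{Binomial}(k,\alpha)$, and $B$ occurs exactly when $J\ge1$. Given the play, the coalition is uniform among the $k$-subsets of the $k+J$ players who showed $1$. Every rule therefore has average error at least
$$
\mathbb E\Big[\frac J{k+J}\Big]\ge\frac{\mathbb E[J]}{2k}=\frac{\varepsilon^\theta}8.
$$
Some fixed coalition attains at least this average. ∎

**Example 2.** Let the players take turns making the steps of a simple random walk on $\mathbb Z^2$, started away from the origin. Let $B$ be the event that the walk avoids the origin for $T$ steps. Up to an additive constant, $V$ is the probability of avoiding the origin for the remaining time. Dynamic programming computes it, so Algorithm 1 runs in time polynomial in $T$ and $n$. By recurrence, $P(B)\to0$ as $T\to\infty$. Lemma 8 then gives a rule with error zero, against coalitions of any size, for the failure of never reaching the origin.

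## 4 Reduction to Small Comparisons: General Kernels

With noisy signals, the factors $\rho_t$ cannot be assigned to individual players. We compare a few coalitions at a time instead. Fix a kernel, a goal with $P(B)<\varepsilon$, and the stopping time $\tau$ of Section 2.

**Definition 11.** A conflicting family $\mathcal F$ is *testable at level $\delta$* if there is a map $\ell_{\mathcal F}$, assigning to each stopped history $h_\tau$ a *loser* in $\mathcal F$, such that for every $S\in\mathcal F$ and every $S$-admissible law,
$$
\Pr[\tau<\infty\text{ and }\ell_{\mathcal F}(h_\tau)=S]\le\delta.
$$

We only test conflicting families that are minimal under inclusion. If all coalitions have size at most $k$, such a family has at most $k+1$ members. Indeed, take one member $S$ and, for each player of $S$, a member that omits this player; these sets already conflict.

Let $N$ be the largest number of minimal conflicting families that contain one given coalition. Then $N\le|\mathcal S|^k$. If $\mathcal S$ consists of the $n$ singletons, the minimal conflicting families are the pairs, and $N=n-1$.

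> **Algorithm 2: Blame via elimination**
>
> **Input:** a test $\ell_{\mathcal F}$ for each minimal conflicting family $\mathcal F$.
>
> 1. Observe the signals until time $\tau$.
> 2. Discard every coalition that is the loser of at least one test.
> 3. Name a player who belongs to all remaining coalitions. If no coalition remains, name anyone.

**Theorem 12.** *If every minimal conflicting family is testable at level $\delta$, then Algorithm 2 is well defined and has error at most $N\delta$.*

**Proof.** Every minimal conflicting family loses a member. The remaining coalitions therefore contain no conflicting family, so they have a common player if any remain. If the true coalition $S$ remains, the named player belongs to it. Finally, $S$ takes part in at most $N$ tests and loses each with probability at most $\delta$. ∎

As in Wu et al. (2023), tests that do not involve the true hypothesis may behave arbitrarily. They can only discard false hypotheses.

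### 4.1 Testing via the Relative Gap

For two distributions, one has
$$
\min_r\tfrac12\big(D(r\|q_1)+D(r\|q_2)\big)=-\log\sum_y\sqrt{q_1(y)q_2(y)}.
$$
Thus, for a pair with equal weights, the minimum of the numerator in Definition 6 is the exponent used in conditional Le Cam–Birgé testing. In our problem this minimum is zero. The next lemma replaces a fixed amount of evidence per period by an amount that scales with the increment of $\log V$.

Call $e:\mathcal Y\to[0,\infty)$ an *e-variable* for a set $\mathcal Q$ if $\mathbb E_q[e]\le1$ for every $q\in\mathcal Q$.

**Lemma 13.** *Let $p\in\Delta(\mathcal Y)$ have full support, and let $(\mathcal Q_S)_{S\in\mathcal F}$ be compact convex sets of distributions containing $p$. Suppose that $\lambda\in\Delta(\mathcal F)$ and $\gamma\ge0$ satisfy*
$$
\sum_S\lambda_SD(r\|\mathcal Q_S)\ge\gamma D(r\|p)\qquad\text{for all }r\in\Delta(\mathcal Y). \tag{6}
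$$
*Then, for every $\rho:\mathcal Y\to(0,\infty)$ with $\mathbb E_p[\rho]\le1$, there are e-variables $e_S$ for $\mathcal Q_S$ such that*
$$
\prod_Se_S(y)^{\lambda_S}\ge\rho(y)^\gamma\qquad\text{for every }y\in\mathcal Y. \tag{7}
$$

**Proof.** If $\lambda_S=0$, set $e_S=1$ and omit $S$ from what follows. The e-variables for $\mathcal Q_S$ form a closed convex set, which is bounded because $p\in\mathcal Q_S$ has full support. For a tuple $e=(e_S)$ of e-variables and $w\in\Delta(\mathcal Y)$, let
$$
F(e,w)=\sum_yw(y)\Big(\prod_Se_S(y)^{\lambda_S}-\rho(y)^\gamma\Big).
$$
This function is continuous, concave in $e$ and linear in $w$. Our claim is that $\max_e\min_wF\ge0$. By the minimax theorem, it suffices to find for each $w$ a tuple $e$ with $F(e,w)\ge0$.

Fix $w$, put $Z=\sum_yw(y)\rho(y)^\gamma$, and define $r(y)=w(y)\rho(y)^\gamma/Z$. Let $q_S$ minimize $D(r\|q)$ over $q\in\mathcal Q_S$. The minimum is finite, so $q_S$ is positive on the support of $r$. Set $e_S=r/q_S$ on this support and $e_S=0$ elsewhere.

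For $q\in\mathcal Q_S$, the right derivative of $s\mapsto D(r\|(1-s)q_S+sq)$ at $0$ equals $1-\mathbb E_q[e_S]$. It is nonnegative because $\mathcal Q_S$ is convex and $q_S$ is a minimizer. Hence $e_S$ is an e-variable.

By Jensen's inequality,
$$
\mathbb E_r[\log\rho]-D(r\|p)=\mathbb E_r\Big[\log\frac{p\rho}r\Big]\le\log\mathbb E_p[\rho]\le0.
$$
Applying Jensen's inequality once more, and then (6), we obtain
$$
1+\frac{F(e,w)}Z=\mathbb E_r\Big[\rho^{-\gamma}\prod_Se_S^{\lambda_S}\Big]\ge\exp\Big(\sum_S\lambda_SD(r\|\mathcal Q_S)-\gamma\,\mathbb E_r[\log\rho]\Big)\ge1.
$$
Thus $F(e,w)\ge0$. ∎

Finding the $e_S$ is a convex feasibility problem in $|\mathcal F||\mathcal Y|$ variables. Its size does not depend on the length of the play.

**Theorem 14 (Conditional testing with a relative gap).** *Every conflicting family $\mathcal F$ is testable at level $\varepsilon^{\gamma(\mathcal F)}$.*

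**Proof.** Write $\gamma=\gamma(\mathcal F)$, and let $\lambda$ attain the maximum in Definition 6. The same $\lambda$ satisfies (6) at every feature. At each history $h$, apply Lemma 13 with the feature $\psi(h)$ and the function $\rho(y)=V(hy)/V(h)$. This gives e-variables $e_{S,h}$. Define
$$
E_{S,t}=\prod_{s\le t}e_{S,h_{s-1}}(y_s).
$$
Under any $S$-admissible law, $E_{S,t}$ is a nonnegative supermartingale starting at $1$. On $\{\tau<\infty\}$, inequalities (7) and (3) give
$$
\max_{S\in\mathcal F}E_{S,\tau}\ge\prod_{S\in\mathcal F}E_{S,\tau}^{\lambda_S}\ge\prod_{t\le\tau}\rho_t^\gamma\ge\varepsilon^{-\gamma}.
$$
Declare a maximizer to be the loser. If $S$ loses, then $E_{S,\tau}\ge\varepsilon^{-\gamma}$. By Lemma 19, this has probability at most $\varepsilon^\gamma$ under any $S$-admissible law. ∎

### 4.2 Characterization of the Minimax Error

We now show that the exponent obtained in this way is optimal for every kernel.

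**Theorem 15.** *For every monitoring kernel $\mathcal K$,*
$$
R_{\mathcal K}(\varepsilon)\le N\varepsilon^{\gamma(\mathcal K)}\qquad\text{and}\qquad\lim_{\varepsilon\to0}\frac{\log R_{\mathcal K}(\varepsilon)}{\log\varepsilon}=\gamma(\mathcal K).
$$
*The upper bound is achieved by a deterministic rule.*

**Proof.** The upper bound follows from Theorems 12 and 14.

For the lower bound, fix a conflicting family $\mathcal F$ with $\gamma(\mathcal F)=\gamma(\mathcal K)$, and let $\gamma'>\gamma(\mathcal K)$. For each $x$ and $r\ne p^x$, define $z(x,r)\in[0,1]^{\mathcal F}$ by
$$
z_S(x,r)=\frac{D(r\|\mathcal Q_S^x)}{D(r\|p^x)}.
$$
Let $\mathcal Z$ be the closed convex hull of these vectors. By the minimax theorem,
$$
\min_{z\in\mathcal Z}\max_{S\in\mathcal F}z_S=\max_{\lambda\in\Delta(\mathcal F)}\min_{z\in\mathcal Z}\langle\lambda,z\rangle=\gamma(\mathcal K).
$$
Hence some finite convex combination $\sum_j\alpha_jz(x_j,r_j)$ has all coordinates strictly below $\gamma'$. Approximate the numbers $\alpha_j/D(r_j\|p^{x_j})$ by rationals and clear denominators. This yields a finite list $(x_1,r_1),\ldots,(x_L,r_L)$, with repetitions allowed, such that
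$$
\sum_{j=1}^LD(r_j\|\mathcal Q_S^{x_j})<\gamma'd\quad\text{for all }S\in\mathcal F,\qquad\text{where }d=\sum_{j=1}^LD(r_j\|p^{x_j})>0. \tag{8}
$$

Prescribe the features $x_1,\ldots,x_L$ cyclically, and consider the first $mL$ signals. Let $P_m$ be their law under compliance, and let $\mu_m$ be the product law with marginals $r_j$. Let $Q_{S,m}$ be the product law whose marginals attain the minima $D(r_j\|\mathcal Q_S^{x_j})$. Followed by compliance, $Q_{S,m}$ is $S$-admissible.

Fix $0<\eta<d$. Let $B_m$ be the set of signal sequences $y$ of length $mL$ for which
$$
\mu_m(y)>e^{m(d-\eta)}P_m(y)\qquad\text{and}\qquad\mu_m(y)\le e^{m\gamma'd}Q_{S,m}(y)\quad\text{for all }S\in\mathcal F.
$$
By the first condition, $P_m(B_m)<e^{-m(d-\eta)}$. Under $\mu_m$, each log-likelihood ratio above is a sum of $m$ bounded i.i.d. terms, one for each cycle. By (8) and the law of large numbers, $\mu_m(B_m)\ge1/2$ for all large $m$.

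Whichever player a rule names, some $S\in\mathcal F$ omits that player. Every rule, randomized or not, therefore satisfies
$$
\sum_{S\in\mathcal F}\Pr_{Q_{S,m}}[B_m\text{ occurs and the named player is not in }S]\ge\sum_{y\in B_m}\min_{S\in\mathcal F}Q_{S,m}(y)\ge\tfrac12e^{-m\gamma'd}.
$$
Taking $m=\lceil\log(1/\varepsilon)/(d-\eta)\rceil$, we obtain for all small $\varepsilon$
$$
R_{\mathcal K}(\varepsilon)\ge\frac{e^{-\gamma'd}}{2|\mathcal F|}\,\varepsilon^{\gamma'd/(d-\eta)}.
$$
The limit follows by letting $\varepsilon\to0$, then $\eta\to0$, and then $\gamma'\to\gamma(\mathcal K)$. ∎

### 4.3 Finite Games

For kernels of the form (2) with finitely many features, positivity of the gap has a geometric description.

**Corollary 16.** *Suppose $\mathcal X$ is finite and every $\mathcal Q_S^x$ is a polytope. The following are equivalent.*

- *(a) For every $x$ and every conflicting family $\mathcal F$, we have $\bigcap_{S\in\mathcal F}\mathcal Q_S^x=\{p^x\}$.*
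- *(b) $\gamma(\mathcal K)>0$.*
- *(c) $R_{\mathcal K}(\varepsilon)\to0$ as $\varepsilon\to0$.*
- *(d) Every goal with $P(B)=0$ has a blame rule with error zero.*

**Proof.** Assume (a), and fix $x$ and a conflicting family $\mathcal F$. The cones
$$
C_S=\{s(q-p^x):s\ge0,\ q\in\mathcal Q_S^x\}
$$
are finitely generated, and hence closed. If they shared a vector $v\ne0$, then $p^x+sv$ would lie in every $\mathcal Q_S^x$ for small $s>0$, contrary to (a). By compactness of the unit sphere, there is thus $c>0$ with $\sum_S\operatorname{dist}(v,C_S)^2\ge c\|v\|_2^2$ for all $v\in\mathbb R^{\mathcal Y}$. Pinsker's inequality and the bound $D\le\chi^2$ now give
$$
\sum_{S\in\mathcal F}D(r\|\mathcal Q_S^x)\ge\frac c2\|r-p^x\|_2^2\ge\frac c2\Big(\min_yp^x(y)\Big)D(r\|p^x).
$$
There are finitely many pairs $(x,\mathcal F)$, so uniform weights $\lambda$ prove (b).

Next, (b) implies (c) by Theorem 15. It implies (d) by applying Theorem 15 with $\varepsilon=2^{-m}$, $m\ge1$, and then Lemma 8.

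Finally, suppose (a) fails, and let $r\ne p^x$ lie in $\mathcal Q_S^x$ for every $S\in\mathcal F$. Prescribe $x$ in every period, and let $B$ be the event that the empirical distribution of the signals converges to $r$. Then $P(B)=0$. The i.i.d. law with marginal $r$ gives $B$ probability one and is $S$-admissible for every $S\in\mathcal F$. Since some $S\in\mathcal F$ omits the named player, every rule has error at least $1/|\mathcal F|$. Hence (c) and (d) both fail. ∎

**Example 3.** Two players are told to choose fair signs $a_1,a_2$, and one of them may deviate. The observer sees $(a_1,a_2)$ with probability $(1+\kappa)/2$ and the swapped pair otherwise, where $0<\kappa\le1$. Here $p$ is uniform, and
$$
\mathcal Q_{\{1\}}=\Big\{\Big(1+b\,\frac{(1+\kappa)y_1+(1-\kappa)y_2}2\Big)p:\ |b|\le1\Big\}.
$$
The set $\mathcal Q_{\{2\}}$ is obtained by exchanging $y_1$ and $y_2$. The two segments meet only at $p$, so $\gamma>0$.

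Now take $r=(1+s(y_1+y_2))p$ and $b=2s/(1+\kappa^2)$. As $s\to0$, a Taylor expansion gives $D(r\|p)=s^2+O(s^3)$ and
$$
D(r\|\mathcal Q_{\{i\}})\le\frac{\kappa^2s^2}{1+\kappa^2}+O(s^3),\qquad i=1,2.
$$
Thus $0<\gamma\le\kappa^2/(1+\kappa^2)$. Identification remains possible, but any positive chance of a swap rules out the rate $\sqrt\varepsilon$.

### 4.4 Dependence on the Number of Players

For a single deviator, Theorem 15 guarantees error $\delta$ once $\log(1/\varepsilon)\ge\gamma^{-1}\log(n/\delta)$. In contrast with Theorem 9, a term of order $\log n$ is needed.

**Proposition 17.** *There are $\gamma_0>0$ and single-deviator kernels $\mathcal K_n$ on $n$ players such that $\gamma(\mathcal K_n)\ge\gamma_0$ for all $n$, and $R_{\mathcal K_n}(n^{-1/25})\ge1/2$ for all large $n$.*

**Proof.** Use one feature. Let $p$ be uniform on the signals $(z,y_1,\ldots,y_n)\in\{\pm1\}^{n+1}$, and let
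$$
\mathcal Q_{\{i\}}=\{(1+b(z+y_i)/2)\,p:\ 0\le b\le1\}.
$$
By Corollary 16, $\gamma_0=\gamma(\mathcal K_2)$ is positive.

Fix two players $i\ne j$. Under all laws in $\mathcal Q_{\{i\}}\cup\mathcal Q_{\{j\}}$, the remaining coordinates are uniform given $(z,y_i,y_j)$. By the chain rule, the three divergences $D(r\|\mathcal Q_{\{i\}})$, $D(r\|\mathcal Q_{\{j\}})$ and $D(r\|p)$ exceed their counterparts on $(z,y_i,y_j)$ by the same nonnegative amount. Since $\gamma_0\le1$, it follows that $\gamma(\mathcal K_n)\ge\gamma_0$.

Let $T=\lfloor\log_2(n/4)\rfloor$, and let $B$ be the event that $z=1$ in at least $5T/8$ of the first $T$ periods. Let $Q_i$ be the law under which player $i$ uses $b=1$ for $T$ periods and then complies. In those periods, $z=1$ with probability $3/4$. For large $n$, Hoeffding's inequality gives
$$
P(B)\le e^{-T/32}<n^{-1/25}\qquad\text{and}\qquad Q_i(B)\ge1-e^{-T/32}\ge\tfrac34.
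$$
Also $Q_i\le2^TP$. Hence every rule satisfies
$$
\frac1n\sum_i\Pr_{Q_i}[B\text{ occurs and }i\text{ is named}]\le\frac{2^T}n\le\frac14,
$$
so its error is at least $1/2$. ∎

## 5 Extension to Equilibria with Long-Run Payoffs

Our rules name a player in finite time, so the verdict can trigger a punishment. This extends a known use of (1) to noisy monitoring.

Consider a repeated game as in (2). Each player $i$ has a Borel payoff $f_i:\mathcal Y^{\mathbb N}\to[0,1]$ that is unaffected by changing finitely many signals. Let
$$
v_i=\inf_{\sigma_{-i}}\sup_{\sigma_i}\mathbb E[f_i],
$$
where the opponents' strategies $\sigma_{-i}$ depend only on past signals. A *$\delta$-equilibrium* is a profile from which no player gains more than $\delta$ by deviating alone.

**Corollary 18.** *Suppose a prescription uses features from a single-deviator kernel of the form (2) with gap $\gamma>0$. Suppose also that, under compliance, $f_i=c_i$ almost surely for constants $c_i\ge v_i$. Then, for every $\delta>0$, there is a $\delta$-equilibrium whose expected payoffs are within $\delta$ of $c$ in each coordinate.*

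**Proof.** Let $B=\{f\ne c\}$ and fix $\varepsilon\in(0,1)$. The players follow the prescription until time $\tau$ and then punish the player named by Algorithm 2.

To define the punishment of player $i$ after period $t$, choose $\sigma_{-i}$ that holds $i$ to at most $v_i+\varepsilon$. There is a signal history of length $t$ after which $\sigma_{-i}$ still holds $i$ to this value. Otherwise, as there are finitely many such histories, $i$ could exceed it from the start. The opponents continue as if that history had occurred. Since $f_i$ ignores the first $t$ signals, this holds $i$ to at most $v_i+\varepsilon$.

If everyone complies, then $\Pr[\tau<\infty]\le\varepsilon$ by Lemma 19 applied to $V$. The expected payoffs are therefore within $\varepsilon$ of $c$.

Suppose $i$ deviates. If $\tau=\infty$, the play lies outside $B$ and $i$ receives $c_i$. If $i$ is named, its conditional expected payoff is at most $c_i+\varepsilon$. Someone else is named with probability at most $(n-1)\varepsilon^\gamma$. The gain from deviating is thus at most $2\varepsilon+(n-1)\varepsilon^\gamma$, which is below $\delta$ for small $\varepsilon$. ∎

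If the prescribed features depend only on the period, the payoffs are automatically constant almost surely, by Kolmogorov's zero–one law.

## 6 Conclusion

Under perfect monitoring with $n\ge2k$ players, the minimax error of naming one of $k$ deviators is $\Theta(\varepsilon^{1/(k+1)})$ with absolute constants, and a single explicit rule attains it. Under noisy public monitoring, the optimal exponent is the relative gap of the kernel.

The noisy result has three limitations. It determines the error only up to a factor $\varepsilon^{o(1)}$, it assumes that the prescribed signal laws have full support, and it requires the prescribed actions to depend on public signals alone. Prescriptions that use private observations fall outside the kernel model, and we do not know the right condition for them. Finally, both algorithms need the conditional probabilities of failure. It would be useful to know how much accuracy is lost when these can only be estimated by simulation.

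## Appendix A. A Maximal Inequality

**Lemma 19 (Ville, 1939).** *Let $(W_t)$ be a nonnegative supermartingale with deterministic $W_0$, and let $\tau$ be a stopping time. Then $\mathbb E[W_\tau\mathbf 1\{\tau<\infty\}]\le W_0$. In particular, $\Pr[\tau<\infty,\ W_\tau\ge a]\le W_0/a$ for every $a>0$.*

**Proof.** Optional stopping gives $\mathbb E[W_\tau\mathbf 1\{\tau\le t\}]\le\mathbb E[W_{\min\{\tau,t\}}]\le W_0$. Let $t\to\infty$ and apply Markov's inequality. ∎

## Appendix B. Omitted Proofs in Section 2

**Proof of Lemma 7.** The plays form a compact metric space, so $P$ is outer regular. Choose an open set $O\supset B$ with $P(O)<\varepsilon$. Let $P_h$ be the law of the play that starts with $h$ and continues as prescribed. This law is defined even when $h$ has probability zero. Set
$$
V(h)=P_h(O)+\varepsilon-P(O)>0.
$$
The first two properties are immediate. Since $O$ is open, every play in $B$ has a prefix $h$ all of whose continuations lie in $O$. For this prefix, $V(h)\ge1$. ∎

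**Proof of Lemma 8.** For each play in $B$, name the least player whom $\Phi_m$ names for infinitely many $m$. Such a player exists because $n$ is finite, and the resulting rule is measurable. If this player is innocent, then infinitely many of the $\Phi_m$ err. By the Borel–Cantelli lemma, this has probability zero under every permitted deviation. ∎
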